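# Limits of sure screening for spline groups with unrestricted covariate distributions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine, up to constants, the weakest marginal signal at which groups of B-spline predictors can be screened when the distribution of each covariate is unrestricted. Each of $J$ groups consists of the tensor-product splines of fixed degree $D$ in a fixed number $k$ of covariates, on a regular grid of $m$ cells. The response is centred, has a bounded conditional second moment, and is independent of each inactive group. With $n$ observations and $\log J\le m\le n$, the critical marginal utility has order $m^{1-1/(2h)}(\log J)^{1/(2h)}/n$. Here $h=2$ for factors, $h=3$ for univariate splines of every positive degree, and $h=(D+1)^k+1$ when $k\ge2$. The exponent of $m$ is therefore $5/6$ for cubic main effects and $33/34$ for bicubic interactions. The lower bound applies to all procedures, and a marginal procedure attains it. The rate is also determined for all other values of $m$, $n$ and $J$.

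**KEYWORDS** Ultra-high-dimensional; group screening; B-splines; minimax lower bound; sure screening property

## 1. Introduction

Groups of predictors are often created by the analyst. A factor is coded by indicators of its levels, a continuous covariate by B-splines, and an interaction by tensor products. When groups far outnumber observations, they are usually screened before a joint model is fitted. Fan and Lv (2008) introduced sure independence screening for single predictors. Fan, Feng, and Song (2011) extended it to spline expansions of covariates whose densities are bounded above and below. Niu, Zhang, Liu, and Li (2019) studied general groups in the model

$$Y=\sum_{j=1}^J \boldsymbol X_j^{\mathrm T}\boldsymbol\beta_j+\varepsilon. \tag{1}$$

Their method estimates the marginal utility $\|\upsilon_j\|^2$, the mean square of the best linear predictor of $Y$ from $\boldsymbol X_j$. It keeps active groups with utility of order $n^{-\kappa}$ when $\log J=o(n^{1-2\kappa})$. The theory assumes bounded group sizes, and eigenvalues of $E\boldsymbol X_j\boldsymbol X_j^{\mathrm T}$ bounded away from zero and infinity. For factors and splines, their two motivating examples, the second assumption restricts the distribution of the covariate. We ask how far sure screening extends when both assumptions are removed.

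The closest results concern testing a single group. For $p$ Gaussian predictors and sufficiently many observations, the detection threshold is $\sqrt p/n$ (Verzelen & Villers, 2010). Anatolyev and Sølvsten (2023) allow many restrictions and heteroskedastic errors, under conditions on the leverages. For an $m$-level factor and a balanced binary response, the problem is two-sample testing in Hellinger distance. Its threshold at a fixed error level is $m^{3/4}/n$ for $m\le n$ (Diakonikolas & Kane, 2016; Daskalakis, Kamath, & Wright, 2018). Diakonikolas, Gouleakis, Kane, Peebles, and Price (2021) treat small error probabilities for total variation distance. These results do not give the threshold for splines of positive degree under unrestricted covariate distributions.

We obtain that threshold for every fixed degree and number of variables. We assume a regular grid of knots, a centred response with bounded conditional second moment, and inactive groups that are each independent of the response. In one variable, the exponent of $m$ moves from $3/4$ to $5/6$ when the degree becomes positive, and then stays there. In two or more variables, it increases with the degree and tends to one.

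The exponent is governed by the number $h$ of observations that a cell must contain before dependence becomes visible. In the lower bound, the covariate lies near the zero set of a random polynomial. In several variables, this hides as many observations as the polynomial has coefficients. In one variable, a rank statistic of three observations detects the signal at any degree. The matching upper bound rests on a sharp inequality for a Hotelling-type statistic (Lemma A.1).

Section 2 describes the screening procedure, and Section 3 states the upper and lower bounds. Section 4 gives examples and Section 5 concludes. All proofs are in the appendices.

## 2. Spline groups and a screening algorithm

### 2.1. Marginal utility of a spline group

Fix integers $k\ge1$, $D\ge0$ and $M\ge2$. Divide $[0,1)^k$ into $m=M^k$ congruent half-open cubes, called cells. Let $\mathcal V$ be the space of polynomials of degree at most $D$ in each variable. Its dimension is $r=(D+1)^k$, and $z(x)\in\mathbb R^r$ denotes its vector of monomials.

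Let $\mathcal S$ be the span of the tensor-product B-splines of degree $D$ with simple interior knots on this grid. Group $j$ is the vector $\boldsymbol X_j$ of these B-splines evaluated at a covariate $U_j\in[0,1)^k$. Its size is $(M+D)^k\asymp m$, and its marginal utility is

$$\|\upsilon_j\|^2=\sup_{g\in\mathcal S}\frac{\{EYg(U_j)\}^2}{Eg(U_j)^2},\qquad 0/0=0 .$$

We observe $n$ independent copies of $(Y,U_1,\dots,U_J)$, where $J\ge2$.

Our procedure uses the following bounded statistic. For $v_1,\dots,v_{d+1}\in\mathbb R^d$, let $\Pi$ be the orthogonal projection onto $\{w\in\mathbb R^{d+1}:\sum_l w_lv_l=0\}$. Put

$$\Xi(v_1,\dots,v_{d+1})=1-\frac{\|\Pi\mathbf 1\|^2}{\operatorname{rank}\Pi}\in[-d,1]. \tag{2}$$

It vanishes when all the vectors do. For scalars, $\Xi(v,v')=2vv'/(v^2+v'^2)$.

### 2.2. The algorithm

Choose $L\ge1$. Fix $C_0\ge256$ such that $(q+1)^{2r}\le e^{q/16}$ for all $q\ge C_0$, and set

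$$\Delta=\sqrt{(m\wedge n)L}+L,\qquad \Omega=1+m/\Delta,\qquad q_0=C_0\log(e\Omega).$$

Each group $j$ is treated separately.

**Step 1.** Draw $N\sim\text{Poisson}(n/4)$, and discard the group if $N>n/2$. Otherwise form the points

$$(x_i,y_i)=\big(U_{2i-1,j},\,(Y_{2i-1}-Y_{2i})/\sqrt2\big),\qquad i\le N.$$

Give each point an independent uniform mark in $[0,1)$. For any $q$, cutting $[0,1)$ into $q$ equal intervals divides the points into $q$ blocks. Within a given cell, let $V_l^{(q)}=\sum y_iz(x_i)$, with the sum taken over block $l$.

**Step 2.** Compute a statistic $\xi_a$ from the points in each cell $a$. If $D=0$ or $k\ge2$, take $\xi_a=\Xi(V_1^{(r+1)},\dots,V_{r+1}^{(r+1)})$.

If $k=1$ and $D\ge1$, use four blocks as follows.

- From block 4, form $S=\sum z(x_i)z(x_i)^{\mathrm T}$, with Moore–Penrose inverse $S^+$. Put $\ell(x)=z(x)^{\mathrm T}S^+z(x)$ if $z(x)$ is in the range of $S$, and $\ell(x)=\infty$ otherwise. Let $B=\{x:\ell(x)>1\}$.
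- Put $\phi(x)=(S^+)^{1/2}z(x)1\{x\notin B\}$. For $l=1,2$, let $T_l=\sum y_i\phi(x_i)$ over block $l$, and set $\xi'=\sum_{i=1}^r\Xi(T_{1i},T_{2i})$.
- For $l=1,2,3$, choose $(x_l^*,y_l^*)$ uniformly among the points of block $l$ that lie in $B$. Set $\xi''=\Xi(y_1^*,y_2^*)1\{x_1^*\le x_3^*,\,x_2^*\le x_3^*\}$. If one of these blocks has no point in $B$, set $\xi''=0$.

In this case take $\xi_a=\xi'+\xi''$.

**Step 3.** In each cell, let $\Gamma_a$ be the largest power of two $q\ge q_0$ for which some $\beta$ has $\beta^{\mathrm T}V_l^{(q)}>0$ in at least $3q/4$ blocks. Put $\Gamma_a=0$ if there is no such $q$.

**Step 4.** Put $j$ in $\hat{\mathcal M}_L$ if $\sum_a\xi_a\ge2(r+1)\Delta$ or $\sum_a\Gamma_a\ge64L$.

Step 2 collects weak signals from many cells. Its rank part is related to the marked empirical process of Stute (1997). Step 3 detects strong cells by a vote among blocks, as in the median-of-means method (Lugosi & Mendelson, 2019).

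## 3. Theoretical properties

Constants $c,C>0$ depend only on $k$ and $D$, unless stated otherwise. Define

$$h=\begin{cases}2,&D=0,\\ 3,&D\ge1,\ k=1,\\ (D+1)^k+1,&D\ge1,\ k\ge2,\end{cases}$$

and

$$R(L)=L+m^{1-1/h}\{(m\wedge n)L\}^{1/(2h)},\qquad \rho=\min\{1,R(\log J)/n\}.$$

Write $\mathcal M_*=\{j:\boldsymbol\beta_j\ne0\}$. For $\theta>0$, let $\mathcal P(\theta)$ be the class of models (1) with $E(\varepsilon\mid U_1,\dots,U_J)=0$ that satisfy the following conditions.

(i) $\|\upsilon_j\|^2\ge\theta$ for every $j\in\mathcal M_*$.

(ii) $EY=0$, and $E(Y^2\mid U_j)\le1$ for every $j$.

(iii) $U_j$ is independent of $Y$ for every $j\notin\mathcal M_*$.

Condition (i) is the signal condition of Niu et al. (2019), without division by the group size. Condition (ii) fixes the scale and implies $\|\upsilon_j\|^2\le1$. Condition (iii) is an independence version of the partial orthogonality of Huang, Horowitz, and Ma (2008). Groups may depend on one another, so $E(Y\mid U_j)$ need not be a spline.

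**Theorem 3.1.** *There is a constant $C$ such that the following hold under condition* (ii), *for all $L\ge1$ and all $j$.*

(a) *If $U_j$ is independent of $Y$, then $P(j\in\hat{\mathcal M}_L)\le2e^{-L}$.*

(b) *If $n\|\upsilon_j\|^2\ge CR(L)$, then $P(j\notin\hat{\mathcal M}_L)\le2e^{-L}$.*

*In particular, if $\theta\ge2CR(\log J)/n$, then $P(\hat{\mathcal M}_{2\log J}=\mathcal M_*)\ge1-2/J$ throughout $\mathcal P(\theta)$.*

**Remark 3.1.** Sure screening follows from (b) alone and does not need condition (iii). False positives also remain controlled under weak dependence. Let $\chi_j^2$ be the chi-square divergence of the law of $(U_j,Y)$ from the product of its marginals. Then (a) and the Cauchy–Schwarz inequality give $P(j\in\hat{\mathcal M}_L)\le\sqrt2\exp\{(n\chi_j^2-L)/2\}$.

Our main result shows that the signal requirement cannot be lowered by more than a constant factor, even if a very large selected model is accepted.

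**Theorem 3.2.** *For each $\eta\in(0,1)$ there is $c=c(k,D,\eta)>0$ with the following property. For every possibly randomised procedure $\hat{\mathcal M}$, some model in $\mathcal P(c\rho)$ has*

$$P\{\mathcal M_*\subset\hat{\mathcal M},\ |\hat{\mathcal M}\setminus\mathcal M_*|\le J^{1-\eta}\}\le13J^{-\eta/4}. \tag{3}$$

(a) *The model can be chosen with $Y\in\{-1,1\}$ and one active group.*

(b) *If $D\ge1$ and $J\ge2(n+1)$, it can instead be chosen with $n+2$ active groups and with $\varepsilon$ independent of all covariates. The error may have any prescribed centred law of variance at most $3/4$, including a normal law.*

Thus $\rho$ is the critical utility, up to constants. The lower bound covers iterative methods such as ISIS-Group-Lasso and its greedy version.

For fixed $m$ and utilities of order $n^{-\kappa}$, $0<\kappa<1$, the limiting dimension is $\log J\asymp n^{1-\kappa}$, compared with the range $o(n^{1-2\kappa})$ of Niu et al. (2019). That part of the lower bound is routine, and it uses uniform covariates and bounded errors, so it also holds under their conditions. The substance of the theorems is the second term of $R$.

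## 4. Examples

The examples are consequences of the theorems, and no simulations are reported. Table 1 lists the thresholds, with $L=\log J$. Its last column solves $R(L)\asymp n$ for $L\le n$. This gives the order of the largest group for which a utility of constant order can be screened.

**Table 1.** Screening limits under conditions (i)–(iii).

| Group | $h$ | Order of $n\rho$ for $L\le m\le n$ | Largest $m$ |
|---|---|---|---|
| Factor | 2 | $m^{3/4}L^{1/4}$ | $n(n/L)^{1/2}$ |
| Univariate spline, $D\ge1$ | 3 | $m^{5/6}L^{1/6}$ | $n(n/L)^{1/4}$ |
| Bilinear spline | 5 | $m^{9/10}L^{1/10}$ | $n(n/L)^{1/8}$ |
| Biquadratic spline | 10 | $m^{19/20}L^{1/20}$ | $n(n/L)^{1/18}$ |
| Bicubic spline | 17 | $m^{33/34}L^{1/34}$ | $n(n/L)^{1/32}$ |

**Example 4.1.** Within one cell, let $U=\gamma+\sigma W$, where $W$ is uniform on $[-1,1]$, and let $Y=\pm1$ have conditional mean $W$. The regression is linear and explains a third of the variance. With an unknown location $\gamma$ and an unknown signed scale $\sigma$, two observations can be made almost uninformative. Three observations reveal which one lies between the others.

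If each cell receives $\lambda\ll1$ observations on average, about $m\lambda^3$ cells are informative. Noise cells can mask them until $m\lambda^3\asymp\sqrt{mL}$. The total signal is then $m\lambda\asymp m^{5/6}L^{1/6}$.

**Example 4.2.** For a bicubic group, replace the point $\gamma$ by the zero curve of an unknown bicubic polynomial. Fifteen observations are spent locating the curve, and a sixteenth fixes the scale of the deviations from it. Dependence first becomes visible with seventeen observations, which gives the exponent $33/34$.

## 5. Concluding remarks

Without an eigenvalue condition, group size alone does not determine the difficulty of screening. Under conditions (i)–(iii), factors, spline main effects and spline interactions of comparable size have different exponents. Among positive degrees, the degree affects the exponent only for interactions.

Our constants depend on $k$ and $D$ and have not been optimised. The least favourable covariates are concentrated very close to hypersurfaces. We have not determined how the threshold changes under a quantitative bound on the condition number, or when knots are chosen from the data.

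## Appendix 1. Four lemmas

The first proof combines a Laplace transform device for self-normalised sums (see Giné, Götze, & Mason, 1997) with determinant identities familiar from volume sampling (Dereziński, Warmuth, & Hsu, 2022).

**Lemma A.1.** *Let $V,V_1,V_2,\dots$ be i.i.d. square-integrable vectors in $\mathbb R^d$, and put*

$$u=\sup_\beta\frac{(E\beta^{\mathrm T}V)^2}{E(\beta^{\mathrm T}V)^2}=\sup_\beta E\{2\beta^{\mathrm T}V-(\beta^{\mathrm T}V)^2\}.$$

*Then $E\,\Xi(V_1,\dots,V_{d+1})\ge u^{d+1}$. If $V$ is symmetric, the expectation is zero.*

**Proof.** Changing the signs of the vectors conjugates $\Pi$ by a diagonal sign matrix. Averaging over signs replaces $\|\Pi\mathbf 1\|^2$ by $\operatorname{tr}\Pi$, which proves the last claim.

Suppose first that $V$ has a density. Let $S_N=\sum_{l\le N}V_lV_l^{\mathrm T}$, and let $A_l$ be the determinant of $V_1,\dots,V_{d+1}$ with $V_l$ omitted. A unit null vector has coordinates $w_l=(-1)^lA_l/\sqrt{\det S_{d+1}}$. Since $\Xi=-\sum_{i\ne l}w_iw_l$, exchangeability gives

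$$E\Xi=d(d+1)E(A_1A_2/\det S_{d+1}).$$

For $b=(b_1,b_2)\in\mathbb R^{2d}$, put $\omega_b(v)=\exp\{-(b_1^{\mathrm T}v)^2-(b_2^{\mathrm T}v)^2\}$. Let $db$ denote Lebesgue measure divided by $\pi^d$. The Gaussian integral gives

$$\frac1{\det S_N}=\int\prod_{l\le N}\omega_b(V_l)\,db,\qquad N\ge d. \tag{A1}$$

Define $\Sigma_b=E\omega_b(V)VV^{\mathrm T}$, $c_b=E\omega_b(V)V$ and $\psi_b=1-E\omega_b(V)$. Then

$$\begin{aligned}E\Big\{\det(V_1,\dots,V_d)^2\prod_{l\le d}\omega_b(V_l)\Big\}&=d!\det\Sigma_b,\\ E\Big\{A_1A_2\prod_{l\le d+1}\omega_b(V_l)\Big\}&=(d-1)!\,\det\Sigma_b\cdot c_b^{\mathrm T}\Sigma_b^{-1}c_b.\end{aligned} \tag{A2}$$

To check these, change coordinates so that $\Sigma_b=I$ and $c_b$ lies on the first axis, and expand the determinants. In the second identity, integration over $V_1$ and $V_2$ replaces each by $c_b$.

Multiply (A1) by $\det S_N$, take expectations, and use the Cauchy–Binet formula. This yields

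$$1=\frac{N!}{(N-d)!}\int(1-\psi_b)^{N-d}\det\Sigma_b\,db\qquad\text{for all }N\ge d.$$

A finite measure on $[0,1]$ is determined by its moments. Hence the image of $\det\Sigma_b\,db$ under $b\mapsto\psi_b$ is $x^{d-1}dx/(d-1)!$ on $[0,1]$.

Since $2t-t^2\le1$ and $0\le\omega_b\le1$,

$$c_b^{\mathrm T}\Sigma_b^{-1}c_b=\sup_\beta E\big[\omega_b(V)\{2\beta^{\mathrm T}V-(\beta^{\mathrm T}V)^2\}\big]\ge(u-\psi_b)_+ .$$

Fubini's theorem applies because $|A_1A_2|\le\det S_{d+1}$. By (A1) and (A2),

$$E\Xi\ge d(d+1)\int_0^u(u-x)x^{d-1}dx=u^{d+1}.$$

For general $V$, replace $V_l$ by $V_l+\epsilon Z_l$ with independent standard normal $Z_l$. The corresponding values $u_\epsilon$ satisfy $\liminf_{\epsilon\to0}u_\epsilon\ge u$.

Condition on the $V_l$, and let $\Pi_\epsilon$ be the perturbed projection, which has rank one. Its unit vector $w$ satisfies $\sum w_lV_l=-\epsilon\sum w_lZ_l\to0$, so $\Pi_\epsilon-\Pi\Pi_\epsilon\Pi\to0$. Its law is invariant under all orthogonal maps that act only on the range of $\Pi$. Thus $E_Z\Pi_\epsilon\to\Pi/\operatorname{rank}\Pi$, and bounded convergence completes the proof. ∎

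The inequality is sharp. Equality holds if $V=0$ with probability $1-u$ and otherwise has a density on an affine hyperplane that misses the origin.

For the next two lemmas, assume (ii) and fix $j$. Extend the sample indefinitely and ignore the restriction $N\le n/2$. The points of Step 1 then form a Poisson process, so different cells are independent, as are the $q$ blocks of a cell. We have $E(y^2\mid x)\le1$ and $f(x):=E(y\mid x)=E(Y\mid U_j=x)/\sqrt2$. Call the group *null* if $U_j$ is independent of $Y$. In that case $y$ is symmetric and independent of $x$.

In cell $a$, let $\nu$ be $n/4$ times the law of $U_j$ restricted to the cell. Let $G=\beta^{\mathrm T}z$ be the projection of $f$ on $\mathcal V$ in $L^2(\nu)$, and put $\mu_a=\int G^2d\nu=\int fG\,d\nu$. Splines are piecewise polynomials, so

$$\sum_a\mu_a\ge n\|\upsilon_j\|^2/8. \tag{A3}$$

The moment formulas for Poisson sums give

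$$E\beta^{\mathrm T}V_l^{(q)}=\mu_a/q,\qquad \operatorname{Var}\beta^{\mathrm T}V_l^{(q)}\le\mu_a/q. \tag{A4}$$

**Lemma A.2.** *We have $E\xi_a\ge c\min(\mu_a,1)^h$. For a null group, $E\xi_a=0$.*

**Proof.** The null statement follows from symmetry and Lemma A.1. If $D=0$ or $k\ge2$, then $h=r+1$. By (A4), Lemma A.1 applies with $u\ge\mu_a/(\mu_a+r+1)$, which proves the bound.

Now let $k=1$ and $D\ge1$. Put $\nu'=\nu/4$ and $\mu=\mu_a/4$, and write $E_4$ for expectation given block 4. Lemma A.1 shows that each term of $E_4\xi'$ is nonnegative. For $t>0$ define

$$f_t(x)=E(ye^{-ty^2}\mid x),\qquad F_t(x)=\int_{B\cap(-\infty,x]}f_t\,d\nu'.$$

Since $\Xi(y,y')=2\int_0^\infty ye^{-ty^2}y'e^{-ty'^2}dt$, we have, with $b=\nu'(B)$,

$$E_4\xi''=2\Big(\frac{1-e^{-b}}b\Big)^3\int_0^\infty\!\!\int_BF_t^2\,d\nu'\,dt\ge0. \tag{A5}$$

The right side is read as zero if $b=0$. We may now assume $\mu>0$.

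We use a leave-one-out leverage argument, as in Forster and Warmuth (2002). The quantity $\ell(x)/\{1+\ell(x)\}$, read as 1 when $\ell(x)=\infty$, is the leverage of $x$ after it is added to block 4. Leverages sum to at most $r$. The Mecke equation for a Poisson process $\mathcal X$ of intensity $\nu'$ states that $E\sum_{x\in\mathcal X}H(x,\mathcal X)=\int EH(x,\mathcal X+\delta_x)\,d\nu'(x)$ for $H\ge0$ (Last & Penrose, 2017, Theorem 4.1). It gives $E\int\min(\ell,1)\,d\nu'\le2r$.

Also $E\beta^{\mathrm T}S\beta=\mu$. By Markov's inequality, with probability at least $1/2$,

$$\beta^{\mathrm T}S\beta\le4\mu,\qquad b+\int\|\phi\|^2d\nu'=\int\min(\ell,1)\,d\nu'\le8r. \tag{A6}$$

It suffices to bound $E_4\xi_a$ on this event. Since $\int fG\,d\nu'=\mu$, one of two cases occurs.

*Case 1: $\int_{B^c}fG\,d\nu'\ge\mu/2$.* Off $B$ we have $G=(S^{1/2}\beta)^{\mathrm T}\phi$. The Cauchy–Schwarz inequality and (A6) give $\|E_4T_1\|^2\ge\mu/16$. Some coordinate of $T_1$ therefore has squared mean at least $\mu/(16r)$ and variance at most $8r$. Lemma A.1 with $d=1$ gives $E_4\xi'\ge c\min(\mu,1)^2$.

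*Case 2: $\int_BfG\,d\nu'>\mu/2$.* Put $g_s=\operatorname{sgn}(G)1\{|G|>s\}$ and $I(s)=\int_Bfg_s\,d\nu'$. Then $G=\int_0^\infty g_s\,ds$ and $\int|g_s|\,d\nu'\le\mu/s^2$. Since $|f|\le1$, it follows that $\int_0^4I(s)\,ds>\mu/4$. As $\int_0^4s^{-4/5}ds<7$, some $s\in(0,4)$ has

$$I(s)\ge\mu s^{-4/5}/28.$$

The inequality $1-e^{-v}\le\sqrt v$ gives $|f_t-f|\le\sqrt t$. Hence

$$\int_Bf_tg_s\,d\nu'\ge\mu s^{-4/5}/56\qquad\text{for }t\le s^{12/5}/56^2 .$$

The function $g_s$ is a signed sum of at most $2D+1$ indicators of intervals. For each such $t$ there is therefore a point $x^*$ with $K:=|F_t(x^*)|\ge c\mu s^{-4/5}$.

Because $|f_t|\le1$, we have $\nu'(B\cap(-\infty,x^*])\ge K$. Consider the points $x\in B$ with $x\le x^*$ and $\nu'(B\cap(x,x^*])\le K/2$. They have measure at least $K/2$, even if $\nu'$ has atoms, and each satisfies $|F_t(x)|\ge K/2$. Thus

$$\int_BF_t^2\,d\nu'\ge K^3/8\ge c\mu^3s^{-12/5}.$$

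Integration over $t\le s^{12/5}/56^2$ cancels the power of $s$. By (A5) and $b\le8r$, we obtain $E_4\xi''\ge c\mu^3$. ∎

**Lemma A.3.** *For a null group, $Ee^{\Gamma_a/32}\le1+L/m$. For any group, if $\mu_a\ge16q_0$ and $q_a$ is the power of two in $(\mu_a/16,\mu_a/8]$, then $P(\Gamma_a<q_a)\le e^{-q_a/32}$.*

**Proof.** For a null group, multiplying the block sums by independent random signs preserves their joint law. By Sauer's lemma, $q$ fixed vectors in $\mathbb R^r$ produce at most $(q+1)^{2r}$ patterns $(\operatorname{sgn}\beta^{\mathrm T}v_l)_l$. After the sign changes, each pattern has at least $3q/4$ positive entries with probability at most $e^{-q/8}$. Hence $P(\Gamma_a=q)\le e^{-q/16}$ for $q\ge q_0$, and

$$Ee^{\Gamma_a/32}\le1+33e^{-q_0/32}\le1+\frac1{4\Omega^2}\le1+\frac Lm.$$

The last step is immediate if $L>m$. Otherwise it follows from $\Delta\le2\sqrt{mL}$.

For the second claim, (A4) and Chebyshev's inequality give $P(\beta^{\mathrm T}V_l^{(q_a)}\le0)\le1/8$. By Hoeffding's inequality, more than a quarter of the blocks fail with probability at most $e^{-q_a/32}$. ∎

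The last lemma supplies the construction for the lower bound. A *unit* is a cell if $D\ge1$, and a pair of cells if $D=0$.

**Lemma A.4.** *For every unit and every $\delta>0$, there is a random law $\pi$ of a pair $(x,y)$, with $x$ in the unit and $y=\pm1$, that has the following properties.*

(a) *For each realisation, $y$ is uniform and $E_\pi(y\mid x)=g(x)$, where $g$ agrees on each cell with a member of $\mathcal V$ and $E_\pi g^2\ge1/3$.*

(b) *Let $A_N=E\pi^{\otimes N}$. Obtain $A_N^0$ from $A_N$ by replacing the labels with independent uniform signs. Then $\mathrm{TV}(A_N,A_N^0)\le\delta$ for all $N<h$.*

**Proof.** If $D=0$, take $x$ uniform and $y=g(x)$, where $g$ is a uniform random sign on one cell and its negative on the other. Then $A_1=A_1^0$.

Let $D\ge1$ and $s=h-2$. After a translation, $\mathbf 1$ is an interior point of the cell. Write $x=(x_1,t)$ with $t\in\mathbb R^{k-1}$.

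*Choice of polynomials.* If $k=1$, put $Q_0=x_1-1$ and $Q_1=1$. If $k\ge2$, put

$$Q_0=(x_1\cdots x_k)^D+x_2-2,$$

and complete it to a basis $Q_0,Q_1,\dots,Q_s$ of $\mathcal V$. In both cases $Q_0(\mathbf 1)=0$ and $\partial_1Q_0(\mathbf 1)\ne0$. Near $\mathbf 1$ the zero set is thus an analytic graph $x_1=\zeta(t)$ over a small closed ball $\mathcal T$, which is a single point if $k=1$.

The coordinates of $p(t)=(Q_l(\zeta(t),t))_{1\le l\le s}$ are linearly independent functions. This is clear for $k=1$. For $k\ge2$, regard $Q_0$ as a polynomial in $x_1$. It is primitive, and irreducible by Eisenstein's criterion at the prime $x_2-2$. Suppose that $Q\in\mathcal V$ vanishes on the graph. If $Q_0$ did not divide $Q$, their resultant in $x_1$ would be a nonzero polynomial vanishing on $\mathcal T$, which is impossible. So $Q_0$ divides $Q$. The quotient is constant, because $Q_0$ has degree $D$ in every variable. This proves the independence.

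A nonzero analytic function vanishes only on a null set. Therefore $p(t_1),\dots,p(t_s)$ are almost surely linearly independent when the $t_i$ are independent and uniform on $\mathcal T$.

*The random law.* Let $\gamma$ be uniform on $[-1,1]^s$. Independently, let $\sigma$ be symmetric with $-\log|\sigma|$ uniform on $[\tau,2\tau]$, where $\tau>0$.

Given $(\gamma,\sigma)$, draw $t$ uniformly on $\mathcal T$ and, independently, $W$ uniformly on $[-1,1]$. Draw $y=\pm1$ with probabilities $(1\pm W)/2$. Let $x_1$ be the solution near $\zeta(t)$ of

$$Q_0(x)=\epsilon\Big\{\sum_{l=1}^s\gamma_lQ_l(x)+\sigma W\Big\}. \tag{A7}$$

For small $\epsilon>0$, the implicit function theorem and compactness give a smooth solution inside the cell for all these parameter values. The polynomial $g=(Q_0-\epsilon\sum\gamma_lQ_l)/(\epsilon\sigma)$ satisfies $g(x)=W$. This proves (a).

*Hiding the labels.* It suffices to treat $N=s+1$. Condition on all $(t_i,W_i,y_i)$. Given $t_i$, observing $x_{i1}$ is equivalent to observing

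$$\tilde x_i=\partial_1Q_0(\zeta(t_i),t_i)\{x_{i1}-\zeta(t_i)\}/\epsilon .$$

Let $\mathbf P$ have rows $p(t_i)^{\mathrm T}$, and let $\mathbf W=(W_i)$. By (A7), $x_{i1}$ is a smooth function of $(\epsilon\gamma,\epsilon\sigma)$. As $\epsilon\to0$, the map $(\gamma,\sigma)\mapsto\tilde x$ therefore converges in $C^1$ on compact sets to $\mathbf P\gamma+\sigma\mathbf W$.

This linear map is almost surely invertible, so the approximating maps are eventually injective on any fixed ball. By the change of variables formula, the densities of their images converge almost everywhere. By Scheffé's lemma, the conditional law of $\tilde x$ converges in total variation to that of $\mathbf P\gamma+\sigma\mathbf W$.

Write $\mathbf W=\mathbf P\mathbf a+b\mathbf v$, where $\mathbf v$ is a unit normal to the range of $\mathbf P$, chosen as a function of the $t_i$. Almost surely $b\ne0$, and

$$\mathbf P\gamma+\sigma\mathbf W=\mathbf P(\gamma+\sigma\mathbf a)+b\sigma\mathbf v .$$

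The total variation distance between the laws of $(\gamma+\sigma\mathbf a,b\sigma)$ and $(\gamma,\sigma)$ is at most $\|\mathbf a\|_1e^{-\tau}+\big|\log|b|\big|/\tau$. The law of $\mathbf P\gamma+\sigma\mathbf v$ depends only on the $t_i$, which are independent of the labels.

Choose $\tau$ large and then $\epsilon$ small. By bounded convergence, $A_N$ is within $\delta/2$ of a law whose labels are uniform and independent of the points. The same is then true of $A_N^0$, with the same law. This proves (b). ∎

## Appendix 2. Proof of Theorem 3.1

Work with the Poisson process of Appendix 1. The $\xi_a$ are independent, satisfy $|\xi_a|\le r+1$, and vanish on empty cells. Their variances therefore sum to at most $(r+1)^2(m\wedge n)$. Bernstein's inequality gives, for either sign,

$$P\Big\{\pm\sum_a(\xi_a-E\xi_a)\ge2(r+1)\Delta\Big\}\le e^{-L}. \tag{A8}$$

For a null group, $E\xi_a=0$. Lemma A.3 also gives $P(\sum\Gamma_a\ge64L)\le e^{-2L}(1+L/m)^m\le e^{-L}$. Discarding the group when $N>n/2$ can only lower its selection probability. This proves (a).

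For (b), put $\Theta=n\|\upsilon_j\|^2$. Since $CL\le\Theta\le n$, we have $P(N>n/2)\le e^{-n/12}\le e^{-L}$ when $C\ge12$.

We also have

$$\Delta\Omega^{1-1/h}\le4R(L)\le4\Theta/C. \tag{A9}$$

Indeed, if $L\le m$, then $\Delta\le2\sqrt{(m\wedge n)L}$ and $\Omega\le3m/\Delta$. If $L>m$, then $\Delta\le2L$ and $\Omega\le2$.

By (A3), one of the following three classes of cells has $\sum\mu_a\ge\Theta/24$.

*Cells with $\mu_a\le1$.* Jensen's inequality, (A9) and $\Omega\ge m/\Delta$ give

$$\sum\mu_a^h\ge m^{1-h}(\Theta/24)^h\ge(C/96)^h\Delta .$$

*Cells with $1<\mu_a<16q_0$.* By (A9) and $h\ge2$, their number is at least

$$\frac{\Theta}{384q_0}\ge\frac{C\Delta\,\Omega^{1/2}}{1536\,C_0\log(e\Omega)}\ge cC\Delta .$$

In either of these cases, Lemma A.2 gives $\sum_aE\xi_a\ge4(r+1)\Delta$ for large $C$. By (A8), the first test in Step 4 fails with probability at most $e^{-L}$.

*Cells with $\mu_a\ge16q_0$.* Here $Q:=\sum q_a\ge\Theta/384\ge256L$ for large $C$. Let $I_a=1\{\Gamma_a<q_a\}$. Lemma A.3 and $q_a\ge256$ give $Ee^{q_aI_a/64}\le2\le e^{q_a/256}$. Hence

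$$P\Big(\sum q_aI_a\ge Q/2\Big)\le e^{-Q/256}\le e^{-L}.$$

Outside this event, $\sum\Gamma_a\ge Q/2\ge64L$.

This proves (b). The final assertion follows from a union bound and $R(2L)\le2R(L)$. ∎

## Appendix 3. Proof of Theorem 3.2

Put $L=\log J$. Constants may now depend on $\eta$. Consider laws of $(U,y)$ in which $y$ is a uniform sign. Such a law is *null* if $U$ and $y$ are independent. It is *active* if $E(y\mid U)=f(U)$ for some $f\in\mathcal S$ with $Ef(U)^2\ge c\rho$.

For any $\delta>0$, we construct a prior on null laws and a prior on active laws, with $c$ independent of $\delta$. Their $n$-sample mixtures $P_0$ and $P_1$ will satisfy

$$P_1\varphi\le6\{(J^{\eta/2}P_0\varphi)^{1/2}+m\delta\} \tag{A10}$$

for every test $\varphi$ with values in $[0,1]$. It suffices to obtain each term of $R(L)/n$, truncated at one, and use the construction with the larger signal.

**The first term.** Choose $g\in\mathcal S$ with $|g|\le1$, $\int g=0$ and $\int g^2\ge1/3$. For $D\ge1$, take $g=2x_1-1$. For $D=0$, give each of the values $\pm1$ to $\lfloor m/2\rfloor$ cells, and the value zero to any remaining cell.

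Under the null, let $U$ be uniform. Under the alternative, give it conditional density $1+byg$, where $b^2=\min\{1,\eta L/(2n)\}$. Then $f=bg$ and $Ef^2\ge b^2/3$. The likelihood ratio of the sample has second moment at most $(1+b^2)^n\le J^{\eta/2}$. The Cauchy–Schwarz inequality gives (A10).

**The second term.** If $m<6r$ or $m\le L$, then $R(L)\le CL$ and nothing more is needed. Assume otherwise. We mask the informative cells with heavier noise cells, a device from discrete closeness testing (Chan, Diakonikolas, Valiant, & Valiant, 2014; Diakonikolas & Kane, 2016).

For $D\ge1$, use as units the cells whose indices are all congruent to 1 modulo $D+1$. No B-spline is nonzero on two of them, and the B-splines that are nonzero on one cell restrict to a basis of $\mathcal V$. Arbitrary members of $\mathcal V$ on these cells therefore extend to one spline. For $D=0$, pair off the cells. In both cases, reserve one unit. The number $m_0$ of remaining units satisfies $m/(4r)\le m_0\le m$. Set

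$$\alpha=\min(1,n/m_0),\qquad \lambda=\min\Big\{\alpha,\Big(\frac{\eta\alpha L}{4e^3m_0}\Big)^{1/(2h)}\Big\}.$$

Define a random finite measure $\Lambda$ on pairs $(U,y)$. The reserved unit receives mass $2n$, spread uniformly and with independent uniform labels.

Independently for each other unit, draw $\pi$ from Lemma A.4, and let $\pi^0$ be the product of its marginals. With probability $\alpha/2$, the unit is a *decoy* and receives $\pi^0$. Otherwise it receives $\lambda\pi^0$ under the null and $\lambda\pi$ under the alternative. The sampling law is $\Lambda/|\Lambda|$, where $|\Lambda|$ is the total mass.

Let $\mathcal E$ be the event that there are at most $3\alpha m_0/4$ decoys. Markov's inequality gives $P(\mathcal E)\ge1/3$. On $\mathcal E$, we have $|\Lambda|\le4n$, and at least $m_0/4$ units carry signal under the alternative. The regression function is then a spline with

$$Ef^2\ge\frac{\lambda m_0}{48n}\ge\frac cn\min\big[n,\ m^{1-1/h}\{(m\wedge n)L\}^{1/(2h)}\big].$$

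The last step uses $\alpha m_0=m_0\wedge n$, and the fact that the second entry of the minimum is at most $m$ because $L<m$. We condition the alternative prior on $\mathcal E$.

Let $\tilde P_0$ and $\tilde P_1$ be the laws of a Poisson process with intensity $\Lambda$ under the unconditioned priors. Both are products over units. Write $p_\lambda(N)=e^{-\lambda}\lambda^N/N!$. In an unreserved unit, the parts of these laws with $N$ randomly ordered points are

$$(1-\tfrac\alpha2)p_\lambda(N)A_N^0+\tfrac\alpha2p_1(N)A_N^0\quad\text{and}\quad(1-\tfrac\alpha2)p_\lambda(N)A_N+\tfrac\alpha2p_1(N)A_N^0 .$$

Replace $A_N$ by $A_N^0$ for $N<h$. By Lemma A.4, this changes $\tilde P_1$ by at most $m\delta$ in total variation. For every $N$ we have $dA_N/dA_N^0\le2^N$, because there are only $2^N$ label vectors. After the replacement, the chi-square divergence in one unit is therefore at most

$$\sum_{N\ge h}\frac{2^Np_\lambda(N)^2}{(\alpha/2)p_1(N)}\le\frac{2e^3\lambda^{2h}}\alpha\le\frac{\eta L}{2m_0}.$$

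Multiplying over units and applying the Cauchy–Schwarz inequality gives, for every test $\tilde\varphi$,

$$\tilde P_1\tilde\varphi\le(J^{\eta/2}\tilde P_0\tilde\varphi)^{1/2}+m\delta .$$

Given $\varphi$, let $\tilde\varphi$ apply it to the first $n$ points of a random ordering, and let $\tilde\varphi=0$ if there are fewer than $n$ points. Since $|\Lambda|\ge2n$, there are enough points with probability at least $1/2$. Thus $P_1\varphi\le2\tilde P_1\tilde\varphi/P(\mathcal E)\le6\tilde P_1\tilde\varphi$, while $\tilde P_0\tilde\varphi\le P_0\varphi$. This proves (A10).

**Proof of (a).** For use in (b), consider $J'$ groups, where $J/2\le J'\le J$. Choose the active index uniformly. Draw its law from the active prior, and the other laws independently from the null prior. Let the covariates be conditionally independent given $y$, and put $Y=y$. Every resulting model satisfies (i)–(iii) with $\theta=c\rho$.

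Let $\hat{\mathcal M}'=\hat{\mathcal M}$ if $|\hat{\mathcal M}|\le2J^{1-\eta}$, and let it be empty otherwise. The event in (3) implies that $\hat{\mathcal M}'$ contains the active index.

Let $\varphi_j$ be the probability that $j\in\hat{\mathcal M}'$, given the labels and the observations of $U_j$, when all other groups come from the null prior. Evaluating these tests when every group is null gives $\sum_jP_0\varphi_j\le2J^{1-\eta}$. By (A10) and Jensen's inequality, the average success probability is at most

$$\frac1{J'}\sum_jP_1\varphi_j\le6\Big\{\Big(\frac{2J^{1-\eta/2}}{J'}\Big)^{1/2}+m\delta\Big\}\le12J^{-\eta/4}+6m\delta. \tag{A11}$$

Take $J'=J$ and $\delta$ small. Some model in the support of the prior then satisfies (3).

**Proof of (b).** Start from the preceding construction with $J'=J-n-1$, active covariate $U_j$ and regression spline $f$. Given $y$, and independently of those covariates, draw $W_1,\dots,W_n$ i.i.d. with density $(1+yw)/2$ on $(-1,1)$. Put

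$$W_{n+1}=\sum_{l\le n}\gamma_lW_l+\sigma\{y-f(U_j)\},\qquad Y=y/2+\varepsilon .$$

Here $0<\sigma\le1/8$, and $\varepsilon$ is independent with the prescribed law. The parameters $\gamma_l$ have independent uniform priors on $[1/(4n),1/(2n)]$.

Since $|f(U_j)|\le1$ almost surely, $|W_{n+1}|\le3/4$. Add $n+1$ groups whose covariates have first coordinates $(W_l+1)/2$ and independent uniform remaining coordinates. As $D\ge1$, each $W_l$ is a spline function of its covariate. Thus

$$Y=\tfrac12f(U_j)+\frac1{2\sigma}\Big(W_{n+1}-\sum_{l\le n}\gamma_lW_l\Big)+\varepsilon$$

is a model (1) with $n+2$ active groups and independent error.

We have $EYW_l=1/6$ for $l\le n$ and $EYW_{n+1}\ge1/24$. Each added group therefore has utility at least $1/576$. Group $j$ has utility $Ef^2/4$, and conditions (ii) and (iii) hold. After decreasing $c$, the model belongs to $\mathcal P(c\rho)$.

The $n\times n$ matrix $\mathbf W$ of observations of $W_1,\dots,W_n$ is almost surely invertible. The observed column of $W_{n+1}$ equals

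$$\mathbf W\{\gamma+\sigma\mathbf W^{-1}(\mathbf y-\mathbf f)\},$$

where $\mathbf y-\mathbf f$ has entries bounded by 2. The vector $\gamma$ is uniform on a box and independent of $\mathbf W$, $\mathbf y$ and $\mathbf f$. As $\sigma\to0$, the joint law of the active index and the data therefore converges in total variation to the law obtained with $\sigma=0$.

When $\sigma=0$, the added groups and the response can be simulated from the binary data without knowing the active index. Any procedure then yields a randomised procedure for the $J'$ original groups, to which (A11) applies. Taking $\delta$ and $\sigma$ small proves (3). ∎
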